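\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}

\title{\LARGE\bf PAC Scenario Decision Making without Finite VC Dimension or Compression: One Elementary Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A consistent scenario decision algorithm is Probably Approximately Correct (PAC) whenever its range has finite VC dimension or it admits a compression scheme.
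Berger and Jungers proved that neither condition is necessary.
Their proof uses three counterexamples, whose PAC property is obtained from VC theory and from the theory of convex scenario programs.
We give a simpler proof, based on a single algorithm defined by a one-line formula.
Its analysis consists of elementary counting and a union bound, and invokes no external theorem.
The algorithm is stable and fails both conditions at once.
It therefore also answers the question, left open in their paper, of whether a stable PAC algorithm can fail to have a compression scheme.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

In \emph{scenario decision making}~\cite{calafiore2006}, a decision that should satisfy a random constraint of unknown distribution is computed from $N$ samples of that constraint.
An algorithm for this task is \emph{PAC} if, once $N$ is large, its decision is very likely to have a small probability of violation, whatever the distribution.
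For algorithms that satisfy all their samples, two classical conditions guarantee this property: finite VC dimension~\cite{alamo2009}, and the existence of a compression scheme~\cite{littlestone1986,margellos2015}.

The main theorem of Berger and Jungers~\cite[Theorem~3]{berger2025} states that these conditions are not necessary.
It has three parts, each proved with its own algorithm.
The first algorithm is a planar convex program, built by encoding the finite sets of positive integers as points of a circular arc and taking convex hulls.
It is PAC by the theory of convex scenario optimization.
The other two act on the integers, and are PAC by the VC generalization theorem.

The purpose of this note is to prove the whole theorem with one algorithm and neither of these tools (Section~\ref{sec:main}; see Table~\ref{tab:comparison} for a comparison).
The idea is that there is room between polynomial and exponential growth.
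A compression scheme can produce only polynomially many decisions from a pool of $n$ constraints.
A union bound, in contrast, gives the PAC property as soon as the number of decisions obtainable from $N$ samples is subexponential in $N$.
We place an algorithm in this gap by letting its decision record which perfect squares are missing from the sample, up to a cutoff of size $O(N)$.
The same squares provide arbitrarily large shattered sets.

\begin{table}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{@{}lccccl@{}}
\toprule
Algorithm & Stable & Infinite & No & No & Source of the \\
& & VC dim. & scheme & map & PAC property \\
\midrule
\cite[III-A]{berger2025} & \checkmark & \checkmark & & & Convex theory \\
\cite[III-B]{berger2025} & & & \checkmark & \checkmark & VC theory \\
\cite[III-C]{berger2025} & \checkmark & & & \checkmark & VC theory \\
Eq.~\eqref{eq:algorithm} & \checkmark & \checkmark & \checkmark & \checkmark & Union bound \\
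\bottomrule
\end{tabular}
\caption{Properties established for the three algorithms of~\cite{berger2025} and for the one in this note.}
\label{tab:comparison}
\end{table}

\subsection{Connections with Earlier Work}

Two ingredients come from~\cite{berger2025}.
Our algorithm is a modification of the rule in~\cite[Section~III-C]{berger2025}, which returns the smallest integer not forbidden by the sample.
That rule has finite VC dimension and does admit a compression scheme.
The comparison of $2^k$ decisions with polynomially many compressed samples is taken from~\cite[Section~III-B]{berger2025}.
The union bound over a family of decisions that grows with $N$ is the Occam's razor argument of Blumer et al.~\cite{blumer1987}.
What we add is a stable algorithm to which both counting arguments apply.
Its form was suggested by the correspondence between violator spaces and partitions of the hypercube~\cite{brise2011}; see~\cite{calafiore2026} for the role of violator spaces in scenario theory.

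Margellos et al.~\cite{margellos2015} had already observed that compression can yield the PAC property when the VC dimension is infinite.
More recently, Berger and Jungers~\cite{berger2026} introduced an \emph{internal growth function}, which gives nonvacuous PAC bounds for a strictly larger class of problems than the classical conditions do.
We know that work only through its abstract, and so make no priority claim for the fact that the two conditions can fail together.

\paragraph*{Notation}

We write $[n]$ for $\{1,\ldots,n\}$.
The set of finite tuples over $Z$, including the empty one, is $Z^*$, and $Z^{\leq d}$ consists of those of length at most $d$.
The \emph{squares} are $1,4,9,\ldots$, and the other positive integers are the \emph{non-squares}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scenario Decision Making}

We use the framework of~\cite{berger2025} without change.
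Let $X$ be a set of \emph{decisions} and $Z\subseteq2^X$ a set of \emph{constraints}.
A decision $x$ \emph{satisfies} the constraints in $\calS(x)=\{z\in Z:x\in z\}$ and \emph{violates} the others.
Its \emph{risk} under a probability measure $\Prob$ on $Z$ is $V_\Prob(x)=\Prob[Z\setminus\calS(x)]$.

\begin{definition}
A \emph{scenario decision algorithm} is any map $\Alg:Z^*\to X$.
It is \emph{consistent} if, for each $\vz\in Z^*$, the decision $\Alg(\vz)$ satisfies every entry of $\vz$.
\end{definition}

\begin{definition}
The algorithm $\Alg$ is \emph{PAC} if for all $\epsilon,\beta\in(0,1)$ there exists $N_\circ$ such that
\[
\Prob^N\!\left[\{\vz\in Z^N:V_\Prob(\Alg(\vz))>\epsilon\}\right]\leq\beta
\]
for all $N\geq N_\circ$ and all probability measures $\Prob$ on $Z$.
\end{definition}

\subsection{The Two Sufficient Conditions}

The first condition is that the \emph{range} $\Rg(\Alg)=\{\calS(\Alg(\vz)):\vz\in Z^*\}$ has finite VC dimension:

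\begin{definition}
The range \emph{shatters} $Z'\subseteq Z$ if each subset of $Z'$ equals $\calS(\Alg(\vz))\cap Z'$ for some $\vz\in Z^*$.
Its \emph{VC dimension} is the supremum of the sizes of the finite sets that it shatters.
\end{definition}

The second is that a bounded number of samples always suffices to recover the decision:

\begin{definition}
A \emph{compression scheme} of capacity $d\in\Ne$ for $\Alg$ consists of maps $\kappa:Z^*\to Z^{\leq d}$ and $\rho:Z^{\leq d}\to X$ such that, for each $\vz\in Z^*$, $\kappa(\vz)$ is a subtuple of $\vz$ and $\rho(\kappa(\vz))=\Alg(\vz)$.
If this holds with $\rho$ equal to the restriction of $\Alg$, then $\kappa$ is a \emph{compression map} for $\Alg$.
\end{definition}

In particular, an algorithm with no compression scheme has no compression map.

\subsection{Stable Algorithms}

A stable algorithm keeps its decision until a new constraint rules it out:

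\begin{definition}
A consistent algorithm $\Alg$ is \emph{stable} if $\Alg(\vz,z)=\Alg(\vz)$ for all $\vz\in Z^*$ and $z\in Z$ with $\Alg(\vz)\in z$.
Here, $(\vz,z)$ is the tuple $\vz$ with $z$ appended.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One Algorithm Shows That Neither Condition Is Necessary}
\label{sec:main}

Theorem~3 of~\cite{berger2025} asserts the existence of consistent PAC algorithms that, respectively, (i)~are stable and have a range of infinite VC dimension, (ii)~have no compression scheme, and (iii)~are stable and have no compression map.
All three assertions are contained in the following one:

\begin{theorem}\label{thm:main}
There is a consistent, stable and PAC scenario decision algorithm whose range has infinite VC dimension and which admits no compression scheme.
\end{theorem}

The algorithm is as follows.
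Let $X$ be the set of finite subsets of $\Ne_{>0}$.
For $a\in\Ne_{>0}$, let $U(a)=\{x\in X:a\notin x\}$ be the constraint that forbids the element $a$.
These constraints are pairwise distinct, and we let $Z$ be the set of all of them.
Since $Z$ is countable, we take all its subsets to be measurable.
Given $\vz=(U(a_1),\ldots,U(a_N))$, let $S=\{a_1,\ldots,a_N\}$, let $m$ be the \emph{smallest non-square not in $S$}, and define
\begin{equation}\label{eq:algorithm}
\Alg(\vz)=[m]\setminus S.
\end{equation}

\begin{example}
The algorithm scans $1,2,3,\ldots$, collects the integers missing from $S$, and stops once it has collected a non-square.
For $S=\{2,3,4,5,8\}$, it returns $\{1,6\}$.
\end{example}

Propositions~\ref{prop:stable}--\ref{prop:fails} below prove Theorem~\ref{thm:main}.
They use two facts about squares: $[n]$ contains at most $\sqrt n$ of them, and no two of them are consecutive integers.

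\subsection{Consistency, Stability and the PAC Property}

\begin{proposition}\label{prop:stable}
$\Alg$ is consistent and stable.
\end{proposition}

\begin{proof}
The decision $[m]\setminus S$ is disjoint from $S$, which is consistency.
If it satisfies $U(a)$, then $a\in S$ or $a>m$.
In both cases, adding $a$ to $S$ changes neither $m$ nor $[m]\setminus S$.
\end{proof}

\begin{proposition}\label{prop:pac}
$\Alg$ is PAC.
\end{proposition}

\begin{proof}
Fix $N$ and let $M=2N+2$.
The set $[M]$ contains at least $N+1$ non-squares, so $m\leq M$ for every input of length $N$.
By minimality of $m$, the decision consists of $m$ and some squares below $m$.
Hence, the set $\Alg(Z^N)$ of possible decisions has at most $M2^{\sqrt M}$ elements.

Now fix $\Prob$ and $\epsilon\in(0,1)$.
A fixed decision with risk above $\epsilon$ satisfies $N$ independent samples with probability at most $(1-\epsilon)^N$.
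By consistency, it can be returned only in that event.
A union bound over $\Alg(Z^N)$ gives
\[
\Prob^N\!\left[V_\Prob(\Alg(\vz))>\epsilon\right]\leq(2N+2)\,2^{\sqrt{2N+2}}\,(1-\epsilon)^N.
\]
The right-hand side does not depend on $\Prob$ and tends to $0$ as $N\to\infty$.
\end{proof}

\subsection{Infinite VC Dimension and No Compression Scheme}

A single family of inputs rules out both conditions:

\begin{proposition}\label{prop:fails}
$\Rg(\Alg)$ has infinite VC dimension, and $\Alg$ has no compression scheme.
\end{proposition}

\begin{proof}
Fix $k\geq1$ and let $Q=\{1,4,\ldots,k^2\}$.
For $T\subseteq Q$, let $\vz_T$ list the constraints $U(a)$ with $a\in[k^2]\setminus T$.
For this input, the smallest missing non-square is $k^2+1$, so
\begin{equation}\label{eq:outputs}
\Alg(\vz_T)=T\cup\{k^2+1\}.
\end{equation}
For $a\in Q$, this decision violates $U(a)$ exactly when $a\in T$.
Thus, $\Rg(\Alg)$ shatters $\{U(a):a\in Q\}$, whose size $k$ is arbitrary.

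Suppose that $(\kappa,\rho)$ is a compression scheme of capacity $d$.
The $2^k$ decisions in~\eqref{eq:outputs} are distinct, so the $2^k$ tuples $\kappa(\vz_T)$ are distinct.
Each has at most $d$ entries, all among $U(1),U(2),\ldots,U(k^2)$.
Therefore $2^k\leq(k^2+1)^d$, which is false for large $k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Some definitions also let $\kappa$ pass to $\rho$ a message from a fixed finite set $I$~\cite{littlestone1986}.
The last inequality then becomes $2^k\leq\lvert I\rvert(k^2+1)^d$, so these schemes are excluded as well.
\end{remark}

\begin{remark}
The examples of~\cite{berger2025} have features of separate interest, which are not part of their Theorem~3: the first is convex, and each satisfies one of the two sufficient conditions.
Our algorithm is designed to satisfy neither.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
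\section{The Counterexample as a Scenario Program}

This section is a complement and is not needed for Theorem~\ref{thm:main}.
The algorithm~\eqref{eq:algorithm} ignores the order and multiplicity of the samples.
In fact, it optimizes a fixed objective subject to the sampled constraints, so Theorem~\ref{thm:main} also holds within (nonconvex) scenario optimization.

Let $X_0\subseteq X$ consist of the nonempty sets whose largest element is a non-square and whose other elements are squares.
Let $w(x)=\sum_{a\in x}2^{-a}$.

\begin{proposition}
$\Alg(z_1,\ldots,z_N)$ is the unique solution of
\[
\max_{x\in X_0}\; w(x)\quad\text{s.t.}\quad x\in z_i\;\;\forall\,i\in[N].
\]
\end{proposition}

\begin{proof}
The decision $x=[m]\setminus S$ is feasible.
Let $y\neq x$ be feasible too.
Since $y$ avoids $S$, we have $y\cap[m]\subseteq x$.
Equality would put the non-square $m$ in $y$, forcing $\max y=m$ and $y=x$.
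So $y$ omits some $a\in x$.
As $y$ is finite, its elements above $m$ contribute less than $2^{-m}$ to $w(y)$.
Since $a\leq m$, we get $w(y)<w(x)-2^{-a}+2^{-m}\leq w(x)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

All three parts of the non-necessity theorem of Berger and Jungers follow from the rule~\eqref{eq:algorithm}.
This rule has few enough possible decisions for a union bound, and too many for finite VC dimension or bounded compression.
Since it is stable, it also fills the entry that was left undecided in~\cite[Table~I]{berger2025}: stable PAC algorithms without a compression scheme exist, even among scenario programs with a fixed objective.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
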